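\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.75in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Folk Theorem for Mixed Semi-Perfect Equilibrium\\ in the Repeated Prisoner's Dilemma with State Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-perfect equilibrium requires that a player who pays for the states of an automaton never wishes to replace it during play. Rubinstein showed that, when machines are chosen deterministically, this requirement removes mutual cooperation from the long-run play of the repeated Prisoner's Dilemma. We show that a folk theorem holds instead when each player privately draws a deterministic machine at random and maximizes long-run average payoff minus a cost $\lambda>0$ per state. As $\lambda\to0$, the semi-perfect equilibrium payoffs converge to the whole feasible and individually rational set. Every rational mixture of all four outcomes that both players strictly prefer to mutual defection is attained exactly at all small costs, by a deterministic periodic play. The construction also approximates all feasible payoffs above the pure minmax in two-player games where the players have equally many actions, or at least four each. The positive cost is essential: with lexicographic preferences and generic Prisoner's Dilemma payoffs, Rubinstein's restriction survives mixing.
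\end{abstract}

\section{Introduction and Motivation}

A threat has to be stored somewhere. If storage is costly and the threat is never carried out, its owner would rather discard it. In Nash equilibrium this difficulty can be avoided by an opening ritual in which each player must display the punishment states. The ritual happens only once, however, and a player who reconsiders afterwards will discard those states. Semi-perfect equilibrium allows the player to reconsider in every period, and so is suited to costs that recur.

Its known predictions are severe. In the Prisoner's Dilemma, a semi-perfect pair of machines ends either in mutual defection or in a cycle where the players take turns exploiting each other \citep{rubinstein1986finite}. \citet{muhammad2026} show that this remains true at every positive cost per state. Recurring costs, however small, thus appear incompatible with any lasting mutual cooperation.

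We show that this conclusion depends on each player knowing how the other's machine is wired. Suppose each player draws a machine at random, once and in private. Then semi-perfect equilibrium payoffs fill the feasible and individually rational set of the Prisoner's Dilemma as the cost tends to zero (Propositions~\ref{prop:main} and~\ref{prop:limit}). In particular, the players can cooperate in any fraction of periods short of one. All machines in our supports generate the same periodic play and use every state in every cycle. They differ only in wiring that the play never reveals.

The positive cost protects this uncertainty, because a machine able to exploit the wiring costs more than it earns. If states merely break ties, players do use such machines, and for generic payoffs mutual cooperation is again impossible (Proposition~\ref{prop:lex}). Small costs and infinitesimal costs therefore have opposite consequences.

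\section{Related Work}

\citet{rubinstein1986finite} introduced the machine game and semi-perfect equilibrium. \citet{abreu1988structure} studied its pure Nash equilibria, whose payoffs in the Prisoner's Dilemma lie on the two diagonals of the payoff matrix. \citet{muhammad2026} ask how large a linear state cost different outcomes can bear. They show that pure equilibria at a positive cost are lexicographic equilibria, and deduce Rubinstein's restriction at all positive costs. Our results show that this reduction fails for mixed semi-perfect equilibria. \citet{kalai1992} restore the folk theorem by requiring some optimality off the equilibrium path. That requirement gives players a reason to keep unused states, which they do not have here.

The closest result is that of \citet{hernandez2016}, who prove a folk theorem above the pure minmax for mixed \emph{Nash} equilibria as the state cost vanishes. Their machines go through a long punishment phase and a long coordinated phase once, and then enter a short cycle. Nearly all states can then be discarded, so these equilibria are not semi-perfect. From that paper we take two devices: coordinated play forces a machine to be large, and other behaviour can be implemented by reusing states at secret locations. Secret reuse of states, and occupying memory with a message that must later be repeated, go back to work on finitely repeated games \citep{papadimitriou1994,neyman1998}.

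Semi-perfection raises two further problems. The coordinated phase must recur forever without restricting the payoff. Also, a player who replaces a machine in mid-play can test a guess about the wiring and return to the path if it is wrong, losing nothing in average payoff. Our construction is designed to solve these two problems.

\section{Model and Equilibrium Concepts}

Let $G=\langle A_1,A_2,u_1,u_2\rangle$ be a finite two-player game. We write $i,j$ for the two players. The pure minmax of player $j$ is $\underline v_j=\min_{a_i}\max_{a_j}u_j(a_1,a_2)$, and an action of player $i$ attaining the minimum is called \emph{punishing}.

A machine for player $i$ has a finite set of states, an initial state, an output in $A_i$ for each state, and a transition for each state and each input in $A_j$. A pair of machines generates an eventually periodic play, with long-run average payoffs $\pi_i(M_1,M_2)$. At cost $\lambda>0$, utility is $U_i=\pi_i-\lambda|M_i|$, where $|M_i|$ is the number of states.

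A \emph{mixed machine} $x_i$ is a finitely supported distribution over machines. The two draws are private and independent. For a finite history $H$ of action pairs with positive probability, let $x_i^H$ be the conditional distribution of player $i$'s machine, restarted at its current state and retaining all its states.

\begin{definition}
A pair $(x_1,x_2)$ is a mixed semi-perfect equilibrium (SPE) at cost $\lambda$ if, for every history $H$ of positive probability and each player $j$, every machine in the support of $x_j^H$ maximizes expected utility against $x_i^H$ among all finite machines.
\end{definition}

\begin{definition}
A lexicographic mixed SPE is defined in the same way, except that players first maximize expected average payoff and then minimize the number of states.
\end{definition}

For degenerate distributions these are the definitions of \citet{muhammad2026} and \citet{rubinstein1986finite}. The empty history is included, so every SPE is a Nash equilibrium. The \emph{payoff} of an equilibrium is $(\mathbb E\pi_1,\mathbb E\pi_2)$, before costs. Our main example is the Prisoner's Dilemma,
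\[
\begin{array}{c|cc}
 & C & D \\\hline
C & R,R & S,T \\
D & T,S & P,P
\end{array}
\qquad T>R>P>S,\quad 2R>T+S,
\]
in which $D$ is punishing and $\underline v_1=\underline v_2=P$.

\section{Folk Theorem Results}

We state the folk theorem first, prove it in Sections~\ref{sec:path}--\ref{sec:small}, and then turn to lexicographic preferences.

\subsection{Payoffs that survive small costs}

\begin{proposition}[Semi-perfect folk theorem]\label{prop:main}
Let $A_1'\subseteq A_1$ and $A_2'\subseteq A_2$ have the same size, at least two, and each contain a punishing action. Let $\alpha$ be a rational probability distribution with support $A_1'\times A_2'$, and suppose that $v=\sum_s\alpha(s)u(s)$ satisfies $v_j>\underline v_j$ for both players. Then for every sufficiently small $\lambda>0$ there is a mixed SPE with payoff exactly $v$. Its play is deterministic and periodic with frequencies $\alpha$, and its machines have $O(\lambda^{-1/2}\log^5(1/\lambda))$ states. In particular, the total state cost tends to zero.
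\end{proposition}

\begin{proposition}[Limit payoffs]\label{prop:limit}
Suppose that $|A_1|=|A_2|$ or $\min\{|A_1|,|A_2|\}\ge4$. Then every feasible $v$ with $v_j>\underline v_j$ for both players is a limit of mixed SPE payoffs as $\lambda\to0$. In the Prisoner's Dilemma, the set of mixed SPE payoffs converges in Hausdorff distance to
\[
V=\{v\text{ feasible}:v_1\ge P,\ v_2\ge P\}.
\]
\end{proposition}
\begin{proof}
If $|A_1|=|A_2|$, take $A_i'=A_i$. Otherwise write $v$ as a convex combination of three payoff vectors, and choose four-element sets $A_i'$ containing the actions involved and a punishing action. In both cases $v$ is a limit of payoffs covered by Proposition~\ref{prop:main}.

In the Prisoner's Dilemma such payoffs are dense in the compact set $V$. Hence, for each $\varepsilon>0$, a finite $\varepsilon$-net of $V$ consists of SPE payoffs at all small costs. Conversely, the one-state defector guarantees utility $P-\lambda$ and every machine costs at least $\lambda$, so all equilibrium payoffs lie in $V$.
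\end{proof}

Some support condition in Proposition~\ref{prop:main} is necessary. A mixed SPE with payoff exactly $(R,R)$ would end in permanent cooperation. All its machines would then be one-state cooperators, against which defection is profitable.

The construction works as follows. The play cycles through $m^2$ numbered blocks. Each begins with a long coordinated word, after which both players must recite the block number. Each machine therefore needs $m^2$ copies of the states for that word. During the rest of the block, each player remembers only half of the next block number, and at the end they exchange their halves. This part of the play needs only about $m$ copies of its states. It can thus be long enough to produce the desired payoff and still fit into spare transitions of the states already paid for.

\subsection{The equilibrium path}\label{sec:path}

Rescale payoffs and costs so that payoffs lie in $[0,1]$, and put $\delta=\frac14\min_j(v_j-\underline v_j)$. Label both $A_1'$ and $A_2'$ by $A=\{0,1,\ldots\}$, with $0$ punishing. A pair $(a,a)$ with $a\in A$ is \emph{matched}, and all other action pairs are unmatched. We identify a word over $A$ with the corresponding word of matched pairs, and write $e$ for the unmatched pair $(0,1)$.

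An input to a state is matched if it equals the state's output. The \emph{matched output} of a state is the sequence of actions produced from it when all inputs are matched. It depends on the state alone.

Fix a word $w$ of action pairs with frequencies $\alpha$, and let $L=|w|$. Let $w_s$ be $w$ with one occurrence of the pair $s$ deleted. For a word $X=s_1\cdots s_r$ over $A\times A$, put
\[
X^c=w\,w_{s_1}\cdots w\,w_{s_r}.
\]
Then $XX^c$ has frequencies $\alpha$. Set $\kappa=3L+1$. The \emph{rack} is the fixed word
\[
\Pi=0\,y_1\,0\,y_2\,0\cdots y_l\,0,
\]
where the \emph{slots} $y_1,\ldots,y_l$ are all words in $A^{\kappa+1}$ that do not contain $1^\kappa$ as a factor.

Let $N$ be a large integer and $h=\lceil\log_2(2N+1)\rceil$. Implied constants depend only on the game and $\alpha$. For $0\le p\le2N$, form two \emph{stamps} from the $h$-bit expansion of $p$. In $\langle p\rangle$ each bit $x$ is replaced by the matched word $x\bar x$, where $\bar x=1-x$. In $[p]$ it is replaced by $x\bar xe$. Letter counts in a stamp do not depend on $p$. Define
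\begin{align*}
U&=|\Pi|+2h, & F&=2N\lceil2U/\delta\rceil,\\
W&=0^F\,1\;\Pi\langle1\rangle\,\Pi\langle2\rangle\cdots\Pi\langle2N\rangle\;0^F\,1, & K&=|W|,\\
Y&=\bigl(0^{2F/N}\,\Pi\langle1\rangle\,\Pi\langle1\rangle\,[1]\bigr)^c, & f&=3h+|Y|.
\end{align*}

Let $m$ be the least power of two with $m\ge8f$, and let $B=m^2$. Identify each $b\in\mathbb Z_B=\{0,\ldots,B-1\}$ with a pair $(b_1,b_2)$ of strings of $\log_2m$ bits. The \emph{exchange} $E(b)$ consists of one group
\[
(x,y)\,(x,\bar y)\,(\bar x,y)\,(\bar x,\bar y)
\]
for each pair of corresponding bits $x$ of $b_1$ and $y$ of $b_2$, followed by a final $e$. Its letter counts do not depend on $b$, and player $i$'s actions in it depend only on $b_i$. Put $Y'=(1^{\kappa+1}\,0\,e\,[0]\,E(0))^c$. \emph{Block} $b$ is the word
\[
\underbrace{W\,1^{\kappa-1}\,0\,e\,[b]}_{\text{head}}\quad
\underbrace{[1]Y\,[2]Y\cdots[N]Y\;Y'}_{\text{body}}\quad E(b+1).
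\]
We call $[p]Y$ the $p$th \emph{frame}; it has length $f$. The \emph{path} repeats blocks $0,1,\ldots,B-1$ cyclically.

By the choice of $Y$ and $Y'$, each block has frequencies $\alpha$, even if $E(b+1)$ is replaced by another exchange. Since $w$ contains unmatched pairs, every run of matched pairs after the first $e$ of a block is shorter than $3L$. The word $1^\kappa$ occurs in $W1^{\kappa-1}$ only at the end. Finally,
\[
U,f,m=\Theta(h),\qquad F=\Theta(Nh),\qquad n:=BK=\Theta(Nh^3),
\]
a block has length $O(F)$, and $Y'$ and the exchange have length $O(h)$.

\subsection{The machines}

Each player $i$ draws the following parameters uniformly and independently:
\begin{itemize}
\item a two-element set $\mathcal A\subset\mathbb Z_B$ of \emph{audited} blocks;
\item a shift $\theta_b\in\{0,\ldots,N-1\}$ for each $b\in\mathbb Z_B$;
\item a block $r\in\mathbb Z_B$ and a bit $\xi\in\{0,1\}$.
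\end{itemize}
We first define a machine with partial transitions, the \emph{script}, and then fold it into $n$ states.

\emph{The script.} A script state consists of a position $t$ in the block and a record. In the head of block $b$ the record is $b$, and we denote the state by $(b,t)$. In the body the record is $b$ if $b\in\mathcal A$, and otherwise only the string $(b+1)_i$. There are thus $m+2$ states for each position of the body. During the exchange the script adds the opponent's announced bits to its record. It then moves to $(b',1)$, where $b'$ consists of the two announced strings. Its output is always player $i$'s action in the block, which the position and record determine.

The only \emph{legal} input is the one prescribed by the path, with one exception. In the exchange of an unaudited block, the opponent may begin each group with either bit, and must then complete the group consistently. An illegal input is an \emph{error}. In particular, a first departure from the path is an error if it occurs in a head or in an audited block.

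The $n$ states $(b,t)$ with $t\le K$ are \emph{real}, and the other script states are \emph{virtual}. Number the virtual states $z_0,z_1,\ldots$ in order of position. There are $(m+2)Nf+O(Bh)\le NB$ of them.

Starting from a virtual state $z$, follow matched inputs for as long as they are legal. This gives a sequence of states $z=z^0,z^1,\ldots,z^s$, all virtual because a block ends with $e$. Their outputs form either a word of length at most $3L$ or a suffix of $1^{\kappa-1}0a$ with $a\in\{0,1\}$. In both cases they form a prefix of a slot. Fix one such slot for each $z$.

\emph{The folded machine.} Its states are the real states, it starts at position $1$ of block $0$, and $(b,t)$ outputs $W_t$. We call $\{(b,t):t\le K\}$ \emph{row} $b$. Each row has $2N$ racks. The virtual state $z_\nu$ is \emph{hosted} in its chosen slot in
\[
\text{row }b=\nu\bmod B,\qquad\text{rack number }1+\lfloor\nu/B\rfloor+\theta_b.
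\]
A rack hosts at most one virtual state. The first $s+1$ states of the slot hosting $z$ represent $z^0,\ldots,z^s$, and the first of them is the \emph{entry} of $z$. A real state is its own entry. The transitions are as follows.
\begin{enumerate}
\item A matched input takes $(b,t)$ to the entry of the script state $(b,t+1)$.
\item Suppose that a state represents $z^l$, and an unmatched input is legal at $z^l$ and leads to $z'$. Then this input takes the state to the entry of $z'$.
\item Every other input takes the machine to $(r,1+\xi)$. We call this a \emph{reset}.
\end{enumerate}
The folded machine simulates the script until the first error. Hence every pair of folded machines generates the path, and gives each player $j$ utility $v_j-\lambda n$ from every period onward. Since the path does not depend on the parameters, their conditional distribution never changes.

For the rest of the proof, fix a period and a replacement machine $M$ for player $j$, with $k$ states. The \emph{opponent} is player $i$'s folded machine, continuing from that period. We must show that
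\begin{equation}\label{eq:goal}
\mathbb E\pi_j-v_j\le\lambda(k-n).
\end{equation}

\subsection{Replacements of arbitrary size}

Divide the play into \emph{rounds}. The initial round begins at the replacement, and a new round begins whenever the opponent is reset or moves to a state $(b,1)$. At the start of each round the opponent is simulating its script, so the first error of the round is well defined.

A round is \emph{lucky} if it contains an error but does not end with a reset within $2f+U$ periods after its first error. A noninitial round \emph{fails} if it is not lucky and has its first error in the head. The \emph{excess} of a stretch of play is the sum of $u_j-v_j$ over its periods.

\begin{lemma}[Payoffs in a round]\label{lem:round}
A failed round of length $\tau$ has excess at most $-\delta\tau$. A noninitial round that is neither failed nor lucky has length between $F$ and $O(F)$, and excess at most $O(h)$.
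\end{lemma}
\begin{proof}
A period in which the opponent plays $0$ has excess at most $-4\delta$, and any period has excess at most $1$. In a failed round with $\tau<F$, the opponent plays only $0$. If $\tau\ge F$, it plays other actions in at most $2NU+O(h)\le\delta F\le\delta\tau$ periods. The excess is then at most $-4\delta(1-\delta)\tau+\delta\tau\le-\delta\tau$.

A round of the second kind completes the head, so its length is as stated. Apart from $O(h)$ periods, it is a prefix of a block with some exchange, and that whole block has excess zero. The excess of a frame is minus that of $0^{2F/N}\Pi\langle1\rangle\Pi\langle1\rangle$, and is therefore positive. The omitted end of the block consists of whole frames and $O(h)$ other periods. Its excess is at least $-O(h)$, which proves the claim.
\end{proof}

\begin{lemma}[Errors are caught]\label{lem:luck}
Fix $\mathcal A$. Consider the initial round, or the remainder of a round from a given real script state and a given state of $M$. The probability over $\theta=(\theta_b)$ that it is lucky is $O(h/N)$.
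\end{lemma}
\begin{proof}
The play up to and including the first error does not depend on $\theta$. This error can avoid an immediate reset in only two ways.

\emph{A matched error at a virtual state.} The opponent is in the slot of some virtual state $z$, hosted in some row $b$, and neither $z$ nor $b$ depends on $\theta$. It moves past the representing states of that slot, through the rest of the rack, and into the following stamp $\langle p\rangle$. This takes at most $U$ periods, and any unmatched input on the way causes a reset. The rest of the rack is the same word for every $\theta_b$, whereas different values of $\theta_b$ give different stamps. The matched output of $M$'s current state can agree with at most one of them. The round is thus lucky with probability at most $1/N$.

\emph{An unmatched error at a real state.} Let the state lie in row $b$. A reset is avoided only if the state belongs to a rack hosting some $z$, and different values of $\theta_b$ give different $z$. The virtual states outside frames $1,\ldots,N-3$ form two intervals of $O(Bh)$ indices. Only $O(h)$ of them are hosted in row $b$, and we discard the corresponding values of $\theta_b$. For the other values that avoid a reset, the opponent resumes its script at a state $z'$ between $1$ and $\kappa+1$ positions after $z$. The state of $M$ at this moment does not depend on $\theta$.

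We claim that there are at most $f$ positions of $z'$ from which $M$ can play $2f$ periods without a second error. Suppose two such positions are congruent modulo $f$. The two plays can differ only in matched pairs within stamps. At a first difference, $M$ would be in the same state in both plays but would have to take different actions. So the plays coincide. They contain a whole stamp, so the two positions are equal, which proves the claim.

Row $b$ hosts at most one virtual state from each position of the body. The positions in the claim therefore account for at most $(\kappa+1)f=O(h)$ values of $\theta_b$, which we also discard.

Now condition on any remaining value of $\theta_b$ that avoids a reset. A second error occurs within $2f$ periods. If it is unmatched, it causes a reset. If it is matched, it occurs in the slot of a virtual state between $1$ and $3f$ positions after $z$. The indices of these two virtual states differ by a positive number less than $(3f+1)(m+2)\le B$, so that slot lies in a row $b'\ne b$. The play so far does not depend on $\theta_{b'}$. By the first case, a reset follows within $U$ periods except with probability $1/N$.
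\end{proof}

\begin{lemma}[Bound on the gain]\label{lem:gain}
There is an event $\Lambda$, determined by $(\mathcal A,\theta)$, such that
\[
\Pr(\Lambda\mid\mathcal A)\le\Bigl(1+\frac{Bk}{F}\Bigr)\,O(h/N),
\]
and outside $\Lambda$ no round is lucky and $\pi_j\le v_j+O(1/N)$.
\end{lemma}
\begin{proof}
Suppose $M$ plays the matched word $0^{F-1}1$. The $F$ states it uses are distinct, because their matched outputs begin with different numbers of zeros. Each of them also determines the last one. Hence at most $k/F$ states of $M$ can be the last state of such a sequence.

A noninitial round is either reset at its first error by position $F+1$, or plays a matched $0^{F-1}1$ ending at that position. In the second case its remainder starts from one of at most $Bk/F$ pairs of states. Let $\Lambda$ be the event that the initial round or one of these remainders is lucky. Rounds end at resets, so $\Lambda$ does not depend on $(r,\xi)$. Lemma~\ref{lem:luck} bounds its probability. Outside $\Lambda$, Lemma~\ref{lem:round} bounds the average excess by $O(h/F)=O(1/N)$.
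\end{proof}

\subsection{Replacements with few additional states}\label{sec:small}

Lemma~\ref{lem:gain} will deter machines much larger than $n$. It does not suffice when $k$ is close to $n$, since at $k=n$ any gain violates \eqref{eq:goal}. For these machines we need an exact argument.

Say that $M$ \emph{opens} block $b$ if, from some state, it plays its part of the head of block $b$ when the opponent does. If $M$ opens every block, fix such a state for each $b$, and let $q(b,t)$ be the resulting state at position $t$. Call $M$ \emph{faithful} if it opens every block and, from each $q(b,1)$, follows the path from the start of block $b$ for as long as the opponent does. This definition places no condition on the initial state of $M$ or on its behaviour off the path.

\begin{lemma}[Size and synchronization]\label{lem:sync}
Suppose $M$ opens every block.
\begin{enumerate}
\item[(i)] The $n$ states $q(b,t)$ with $t\le K$ are distinct, so $k\ge n$.
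\item[(ii)] Let $k<n+F/2$, and suppose $M$ plays a matched word $0^{F-1}1x$ with $x\in\{0,1\}$. Then its state in the $F$th of these periods is, for some $b$, equal to $q(b,F+1)$ if $x=0$ and to $q(b,K)$ if $x=1$.
\item[(iii)] Let $k<n+F/2$. If $M$ completes the head of block $a$ without error, starting from position $1$ or $2$, then its state at position $K$ is $q(a,K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matched output of $q(b,t)$ begins with $W_t\cdots W_K1^{\kappa-1}$. The first occurrence of $1^\kappa$ in it determines $t$. For $b\ne b'$, the states $q(b,t)$ and $q(b',t)$ receive the same inputs until the first difference between $[b]$ and $[b']$, and there they produce different outputs. This proves (i).

For (ii), the states used in the first $F/2$ periods are distinct, so one of them is some $q(b,t)$. Its matched output begins with at least $F/2$ zeros, followed by $1x$. Every stamp contains a $1$, so $W$ has only two runs of zeros this long. The first is followed by $10$, beginning at position $F+1$. The second is followed by $11$, beginning at position $K$.

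For (iii), part (ii) shows that the state is some $q(b,K)$. It goes on to produce $[a]$, so $b=a$.
\end{proof}

\begin{lemma}[Faithful machines cannot gain]\label{lem:faithful}
If $M$ is faithful and $k<n+F/2$, then $\pi_j\le v_j$ for every value of the opponent's parameters.
\end{lemma}
\begin{proof}
Say that a \emph{crossing} occurs when the opponent passes through the last $F-1$ states of either factor $0^F$ of $W$, and the next two states, on matched inputs. By Lemma~\ref{lem:sync}(ii), during a crossing $M$ is in some $q(b',t)$ while the opponent is in some $(b,t)$, with the same $t$. If $b'=b$, both follow the path forever and $\pi_j=v_j$. If $b'\ne b$, both follow their heads until $[b]$ and $[b']$ differ, and the opponent is reset there. We may assume that every crossing ends in this second way.

We first show that some reset occurs. Consider the states lying in racks and stamps. Give a state at offset $o$ of the factor $\Pi\langle p\rangle$ in row $b$ the rank
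\[
\bigl((p-1-\theta_b)B+b,\ o\bigr),
\]
ordered lexicographically. For the rack hosting $z_\nu$, the first coordinate is $\nu$. Every transition between ranked states increases the rank: this is clear for rule~1, and holds for rule~2 because virtual states are numbered in order of position. Without resets, the opponent must therefore reach the ranked states and later leave them. It leaves to the beginning of one of the two factors $0^F$. In that factor and the next two states, all unmatched inputs cause resets. So a crossing occurs, and it is followed by a reset.

Now consider any round that follows a reset. Either it is reset by position $F+2$, or it contains a crossing and is reset in the stamp $[b]$. In both cases it fails. All rounds after the first reset thus fail, and $\pi_j\le v_j-\delta$ by Lemma~\ref{lem:round}.
\end{proof}

\begin{lemma}[Other departures are costly]\label{lem:loss}
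There is a constant $c>0$ with the following property. If $k<n+F/2$, and $M$ is not faithful and leaves the path after the replacement, then $\pi_j\le v_j-c$ with probability at least $1/(4B^3)$.
\end{lemma}
\begin{proof}
Let $a'$ be the block in which $M$ first leaves the path. We define a second block $a$ in two cases.

If $M$ does not open every block, let $a$ be one that it does not open. Otherwise, $M$ started at some $q(b,1)$ eventually leaves the path. Let $a$ be the last block whose head it completes before doing so. By Lemma~\ref{lem:sync}(iii), from the state $q(a,K)$ it leaves the path in the rest of block $a$ or in the head of block $a+1$.

Fix a two-element set containing $a$ and $a'$. Consider the event that $\mathcal A$ is this set, $r=a$, and $\Lambda$ does not occur. Since $k<2n$, Lemma~\ref{lem:gain} gives $\Pr(\Lambda\mid\mathcal A)=O(h^5/N)\le1/2$, so the event has probability at least $1/(2B^3)$. On it, the first departure is an error and is followed by a reset. It suffices to show, for each $\theta$ in this event, that at least one value of $\xi$ gives $\pi_j\le v_j-c$.

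If $M$ does not open $a$, take $\xi=0$. Every round after the first reset fails, so $\pi_j\le v_j-\delta$.

Otherwise, a round that follows a reset either fails or completes the head of block $a$. If it completes the head, $M$ passes through $q(a,K)$, by Lemma~\ref{lem:sync}(iii). It then makes the departure identified above. This is an error because $a$ is audited, and it is followed by a reset. After that reset $M$ is in a state $q^*$ that is the same on every such occasion and does not depend on $\xi$.

Compare the continuations from $q^*$ for $\xi=0$ and $\xi=1$. The opponent outputs $0$ in both until $M$ has played $F-1$ consecutive zeros. If this never happens, all later rounds fail. If it does, then in the next period the opponent outputs $\xi$, while the action of $M$ is the same in both continuations. For at least one value of $\xi$ the pair is unmatched, and we obtain a failed round of length $F$.

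For this $\xi$, either all rounds eventually fail, or after the first reset any two rounds that do not fail are separated by a failed round of length $F$. By Lemma~\ref{lem:round}, the average excess is then at most
\[
\sup_{\tau\ge F}\frac{-\delta\tau+O(h)}{\tau+O(F)}\le-c
\]
for a constant $c\in(0,\delta]$ and all large $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We show that there are constants $c_1,c_2>0$ such that, for large $N$, inequality \eqref{eq:goal} holds whenever
\begin{equation}\label{eq:window}
\frac{c_1h^4}{N^2}\le\lambda\le\frac{c_2}{Nh^9}.
\end{equation}

Suppose first that $k\ge n+F/2$. Then $k\le(1+2n/F)(k-n)=O(h^2)(k-n)$. By Lemma~\ref{lem:gain},
\[
\mathbb E\pi_j-v_j\le O(1/N)+\Pr(\Lambda)\le O(kh^2/N^2)\le O(h^4/N^2)\,(k-n),
\]
so the left inequality in \eqref{eq:window} gives \eqref{eq:goal}.

Next let $k<n+F/2$. If $M$ never leaves the path, it opens every block and earns $v_j$. If it is faithful, it opens every block and earns at most $v_j$, by Lemma~\ref{lem:faithful}. In both cases $k\ge n$ by Lemma~\ref{lem:sync}(i), and \eqref{eq:goal} holds. In the remaining case, Lemmas~\ref{lem:gain} and~\ref{lem:loss} give
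\[
\mathbb E\pi_j-v_j\le-\frac{c}{4B^3}+O(h^5/N)\le-\frac{c}{8B^3}.
\]
Since $B^3n=O(Nh^9)$, the right inequality in \eqref{eq:window} makes this at most $-\lambda n$, which again gives \eqref{eq:goal}.

These bounds hold for both players and every period of replacement, so the two mixed machines form an SPE throughout the range \eqref{eq:window}. Given a small $\lambda$, take $N=\lceil\sqrt{c_1/\lambda}\,\log_2^2(1/\lambda)\rceil$. Then $h\le\log_2(1/\lambda)$, both inequalities in \eqref{eq:window} hold, and $n=O(\lambda^{-1/2}\log^5(1/\lambda))$.
\end{proof}

\subsection{The breakdown under lexicographic preferences}

The range \eqref{eq:window} bounds the cost from below as well as from above. The next result shows that a positive cost is needed. Its hypothesis holds for almost all payoffs, although not for rational ones.

\begin{proposition}[Mixing alone does not restore cooperation]\label{prop:lex}
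Consider a Prisoner's Dilemma in which $T-S$, $R-S$ and $P-S$ are linearly independent over $\mathbb Q$. In a lexicographic mixed SPE, the eventual cycle of every pair of machines in the supports consists either of $(D,D)$ alone or only of outcomes in $\{(C,D),(D,C)\}$. In particular, the equilibrium payoffs sum to at most $\max\{2P,T+S\}<2R$.
\end{proposition}
\begin{proof}
Fix such a pair $(M_1,M_2)$, with average payoffs $(v_1,v_2)$. Choose a history $H$ along their play so long that the joint cycle has begun, and every machine in either support that is consistent with $H$ is consistent with the whole play. From then on, any machine following this play gives its owner the same payoff. Thus each machine in the support of $x_2^H$ has the fewest states among machines that follow the play from any later period. In particular, it visits all its states infinitely often, and its transition graph is strongly connected.

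Weight each transition of these graphs by player 1's stage payoff. A single finite machine attains the maximum cycle mean against all of them. It keeps a list of candidates and their current states. While two candidates respond differently to some input word, it plays that word and eliminates at least one. When all remaining candidates behave alike, it steers one of them to a cycle of maximum mean, which strong connectivity permits. Each of the maxima is at least $v_1$, so equilibrium forces them all to equal $v_1$. Hence no cycle of $M_2$ has mean above $v_1$.

Call a transition of $M_2$ \emph{used} if it occurs in the joint cycle. Every simple cycle of used transitions has mean exactly $v_1$, because removing it from the closed walk of the joint cycle leaves a union of cycles of mean at most $v_1$.

Two states of $M_2$ with the same output must have a used input in common, since otherwise they could be merged. There are only two inputs, so for each output $a$ some input $g(a)$ is used at all states with output $a$. Following these inputs leads to a simple cycle of used transitions whose outcomes all have the form $(g(a),a)$. Its mean is $v_1$. By linear independence, it has the same outcome frequencies as the joint cycle. Player 1's action in the joint cycle is therefore a function of player 2's action. The converse holds by symmetry, so the joint cycle lies on one diagonal of the payoff matrix.

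It remains to exclude a cycle in $\{(C,C),(D,D)\}$ that contains $(C,C)$. We use a shortcut argument, as in \citet{rubinstein1986finite}. Let $\Sigma_t$ be the sum of $u_1-v_1$ over the periods of the joint cycle before $t$. This sequence is periodic, and attains its maximum at a period $t^*$ that follows $(C,C)$. Let player 1 defect in period $t^*-1$ instead. Then $M_2$ moves to a state that it occupies in some period $t'$ of the joint cycle. Following the play from $t'$ back to the phase of $t^*-1$ gives a closed walk with excess
\[
(T-v_1)+\Sigma_{t^*-1}-\Sigma_{t'}=(T-R)+\Sigma_{t^*}-\Sigma_{t'}>0.
\]
This contradicts the bound on cycle means.
\end{proof}

\section{Limitations and Future Directions}

As in the original definition of semi-perfection, a deviation here is a single replacement at an arbitrary period. We do not cover a player who can run a large machine temporarily at no charge and then replace it again, since that player could learn the wiring for free. Our proof also relies on long-run average payoffs, and we do not know whether the result holds with discounting.

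Three further questions remain. Proposition~\ref{prop:limit} omits games where one player has two or three actions and the other has more, and it does not address payoffs between the mixed and pure minmax. Proposition~\ref{prop:lex} leaves open whether arithmetic relations among the payoffs can support mutual cooperation under lexicographic preferences. Finally, our equilibria spend about $\sqrt\lambda$ on states, up to logarithmic factors, and we do not know the least expenditure that can sustain a given frequency of cooperation.

\end{document}
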